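\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\rr}{\mathrm r}
\newcommand{\tg}{\mathrm t}
\newcommand{\bp}{\mathbf p}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\br}{\mathbf r}
\newcommand{\be}{\mathbf e}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ff}{\mathbf f}
\newcommand{\bP}{\mathbf P}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}
\newcommand{\bxi}{\bm\xi}

\begin{document}
\title{Directional Bounded-Confidence Cucker--Smale Dynamics Without Persistent Excitation}
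\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the limiting velocities of the directional bounded-confidence Cucker--Smale (CS) model, in which the radial and tangential parts of each relative velocity pass through separate Lipschitz gates. Exponential consensus was known under a persistent excitation (PE) hypothesis on the trajectory. We prove, with no excitation or connectivity hypothesis, that the velocities of every global solution converge, for every decay exponent $\beta\ge0$. For $\beta\le1/2$, any two limits coincide or differ by at least the radial confidence bound $\epsilon_\rr$. In that range, PE is equivalent to consensus, and it holds exactly when the velocity disagreement of the $n$ agents falls below $\epsilon_\rr\sqrt{1-1/n}$ at some time. This constant is optimal and does not involve the tangential bound. For $\beta<1/2$, divergence of the total excitation already implies PE. Finally, for every $\beta\ge0$, excitation of level $\alpha$ on windows of length $T$ gives decay at rate at least $\alpha/T$, with a solution-dependent prefactor.
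\end{abstract}

\section{Introduction}
In the Cucker--Smale (CS) model, agents average their velocities with distance-dependent weights, and a nonintegrable weight makes every initial state flock~\cite{cs,haliu}. Bounded confidence~\cite{hk} adds the rule that large disagreements are ignored. Jond~\cite{jond} recently applied this rule separately to the components of the relative velocity along and across the line of sight; a Vicsek counterpart appears in~\cite{jondv}. The edge weights then become state-dependent positive-semidefinite matrices that rotate and can lose rank.

The main theorem of~\cite{jond} gives exponential consensus when the block Laplacian is persistently exciting (PE) on the disagreement subspace. This hypothesis concerns the whole unknown trajectory. It is verified in~\cite{jond} for data so small that no gate ever closes, and less restrictive conditions are posed there as an open problem. When PE fails, it was not known in general whether the velocities converge.

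For symmetric scalar weights, convergence needs no connectivity~\cite{ht}, and distinct limits of scalar bounded-confidence dynamics are separated by the confidence bound~\cite{bht}. These arguments use the ordering of the coordinates, which matrix weights do not respect. Recent flocking results under decaying excitation~\cite{ccp} also concern scalar weights. For matrix weights, available results impose null-space conditions on the network~\cite{trinh,pan} or a positive-definite lower bound on the kernel~\cite{shutadmor}. The linear PE theory~\cite{anderson} cannot remove such hypotheses. Chitour, Mason, and Prandi~\cite{cmp} identified the sharp window condition for general signals and showed that, for long windows, the worst decay rate is far below the mean excitation. Moreover, general matrix-weighted networks can fail to converge (Section~\ref{sec:rotating}). Our analysis therefore uses the fact that the lines of sight are moved by the velocities themselves.

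The contributions are as follows. Theorem~\ref{thm:convergence} shows that the velocities of every global solution converge and that, for decay exponents $\beta\le1/2$, distinct limits are separated by the radial bound. Theorem~\ref{thm:pe} gives necessary and sufficient conditions for PE when $\beta\le1/2$, one of which is a sharp inequality at a single time. Theorem~\ref{thm:rate} improves the exponent of the PE theorem of~\cite{jond}. Corollary~\ref{cor:data} gives, again for $\beta\le1/2$, two conditions on the initial velocities, one independent of the tangential gate and one independent of the number of agents.

Several tools are adapted from elsewhere. Lemma~\ref{lem:spin} uses a functional of interaction Morawetz type~\cite{ckstt}. Both it and the cluster argument of Lemma~\ref{lem:short} are in the spirit of $N$-body propagation estimates~\cite{graf,derezinski}. Position--velocity cross terms were used for alignment models in~\cite{shutadmor,ds}. Lemma~\ref{lem:hardy} is a form of Hardy's inequality~\cite{hlp}. For projections onto finitely many fixed lines, displacement is bounded in terms of dissipation in~\cite{kkm}; our bound~\eqref{eq:holder} is of that kind, for moving projectors.

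\section{Directional Cucker--Smale Model}
There are $n\ge2$ agents with positions $\bp_i\in\R^d$ and velocities $\bv_i\in\R^d$, stacked as $\bp,\bv\in\R^{nd}$. For a stacked vector $\bx$ we write $\bx_{ij}=\bx_j-\bx_i$. Put $\br_{ij}=\bp_{ij}$, $\bw_{ij}=\bv_{ij}$, $d_{ij}=\norm{\br_{ij}}$, and $\be_{ij}=\br_{ij}/d_{ij}$. When $d_{ij}=0$, we take $\be_{ij}$ to be the first coordinate vector. For the two channels $q\in\{\rr,\tg\}$, define
\[
\bP^\rr_{ij}=\be_{ij}\be_{ij}\tp,\qquad
\bP^\tg_{ij}=\bI-\bP^\rr_{ij},\qquad
\bw^q_{ij}=\bP^q_{ij}\bw_{ij},\qquad
a^q_{ij}=h_q(\norm{\bw^q_{ij}}).
\]
With $\phi(x)=(1+x^2)^{-\beta}$ and $\beta\ge0$, the model of~\cite{jond} reads
\begin{equation}
\dot\bp_i=\bv_i,\qquad
\dot\bv_i=\frac1n\sum_{j\ne i}\mathbf A_{ij}\bw_{ij},\qquad
\mathbf A_{ij}=\phi(d_{ij})\mathbf B_{ij},\qquad
\mathbf B_{ij}=a^\rr_{ij}\bP^\rr_{ij}+a^\tg_{ij}\bP^\tg_{ij}.
\label{eq:model}
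\end{equation}
A \emph{solution} is a locally absolutely continuous function on $[0,\infty)$ satisfying~\eqref{eq:model} almost everywhere. This includes the collision-free solutions considered in~\cite{jond}. We need neither uniqueness nor absence of collisions. The following assumption is in force throughout.

\begin{assumption}\label{ass:gates}
Each gate $h_q:[0,\infty)\to[0,1]$ is Lipschitz, satisfies $h_q(0)=1$, and is positive exactly on $[0,\epsilon_q)$, where $0<\epsilon_q<\infty$.
\end{assumption}

Set $\epsilon_{\min}=\min\{\epsilon_\rr,\epsilon_\tg\}$ and
\[
\Lambda=\max_q\,\sup_{x>0}\frac{1-h_q(x)}{x}\ge\frac1{\epsilon_{\min}},\qquad
\sigma=\frac1{6\Lambda}.
\]
Both gates are at least $1/2$ on $[0,3\sigma]$. The gates $h_q(x)=(1-x^2/\epsilon_q^2)_+^2$ of~\cite{jond} have $1/\Lambda=(3\sqrt6/8)\epsilon_{\min}>0.918\,\epsilon_{\min}$.

Let $\bL$ be the block Laplacian, defined by $\bx\tp\bL\by=\sum_{i<j}\bx_{ij}\tp\mathbf A_{ij}\by_{ij}$, so that $\dot\bv=-\bL\bv/n$. Let the columns of $\mathbf Q$ be an orthonormal basis of the disagreement subspace $\{\bx:\sum_i\bx_i=0\}$, and put
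\[
\bH=\tfrac1n\mathbf Q\tp\bL\mathbf Q,\qquad
R=\norm{\mathbf Q\tp\bp},\qquad
W=\norm{\mathbf Q\tp\bv}=\Big(\frac1n\sum_{i<j}\norm{\bw_{ij}}^2\Big)^{1/2}.
\]
The PE condition with parameters $\alpha,T>0$ is
\begin{equation}
\int_t^{t+T}\bH(s)\,ds\succeq\alpha\bI\qquad\text{for all }t\ge0.
\label{eq:pe}
\end{equation}
If \eqref{eq:pe} holds and $\bH\preceq M\bI$, then \cite[Theorem~3]{jond}, a quantitative form of the classical linear result~\cite{anderson}, gives
\begin{equation}
W(t)\le(1-\eta)^{-1/2}e^{-\gamma t}W(0),\qquad
\eta=\frac{2\alpha}{(1+MT)^2},\qquad
\gamma=-\frac{\log(1-\eta)}{2T}.
\label{eq:old}
\end{equation}
Since $\mathbf A_{ij}\preceq\bI$, we have $\bL\preceq n\bI$, and $M=1$ is always admissible.

\section{Theoretical Analysis}

\subsection{Dissipation Estimates}
Define the channel forces, the dissipation, and the remaining dissipation by
\[
\ff^q_{ij}=\phi(d_{ij})a^q_{ij}\bw^q_{ij},\qquad
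D=\frac1n\sum_{i<j}\sum_q\phi(d_{ij})a^q_{ij}\norm{\bw^q_{ij}}^2,\qquad
\E(t)=\int_t^\infty D.
\]
The energy identity below is that of~\cite{jond}, in a different normalization.

\begin{lemma}\label{lem:energy}
We have $\frac{d}{dt}\norm{\bv}^2=\frac{d}{dt}W^2=-2D$, and hence $\E(t)\to0$. For every constant $\bxi\in\R^{nd}$,
\begin{equation}
\frac{d}{dt}\norm{\bv-\bxi}^2=-2D+\frac2n\sum_{i<j}\sum_q\bxi_{ij}\tp\ff^q_{ij}.
\label{eq:test}
\end{equation}
For every interval $J\subset[t_0,\infty)$, all $s,t\in J$, and every measurable $\mathbf u:J\to\R^d$,
\begin{align}
\norm{\bv(t)-\bv(s)}^2&\le|t-s|\,\E(t_0),\label{eq:short}\\
\int_J|\mathbf u\tp\ff^q_{ij}|&\le\Big(n\E(t_0)\int_J\phi(d_{ij})\norm{\bP^q_{ij}\mathbf u}^2\Big)^{1/2},\label{eq:cs}\\
\norm{\ff^q_{ij}}\,\norm{\bw^q_{ij}}&\le nD.\label{eq:large}
\end{align}
\end{lemma}
\begin{proof}
For every $\bx\in\R^{nd}$ we have $\bx\tp\dot\bv=-\frac1n\sum_{i<j}\sum_q\bx_{ij}\tp\ff^q_{ij}$. This gives conservation of the mean velocity, the energy identity, and~\eqref{eq:test}. From $0\preceq\bL\preceq n\bI$ we get $\norm{\dot\bv}^2\le D$. The Cauchy--Schwarz inequality and $a^q_{ij}\le1$ now give \eqref{eq:short} and~\eqref{eq:cs}. The left side of~\eqref{eq:large} is one term of $nD$.
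\end{proof}

With $U=1+\sqrt2\,W(0)$, it follows that $\norm{\bw_{ij}}\le U$ at all times. Wherever $d_{ij}>0$, we also have
\[
|\dot d_{ij}|=\norm{\bw^\rr_{ij}},\qquad
\dot\be_{ij}=\bw^\tg_{ij}/d_{ij},\qquad
\norm{\bP^q_{ij}(t)-\bP^q_{ij}(s)}\le2\norm{\be_{ij}(t)-\be_{ij}(s)}.
\]

\subsection{Window Doubling for $\beta<1/2$}
Let $\beta<1/2$ throughout this subsection. The function $1/\phi$ is $1$-Lipschitz, and
\begin{equation}
\phi(Kx)\ge K^{-2\beta}\phi(x)\ge\frac{\phi(x)}{K}\quad(K\ge1),\qquad
\Phi(x):=\int_0^x\phi\le\frac{x\phi(x)}{1-2\beta}.
\label{eq:kernel}
\end{equation}
The bound on $\Phi$ follows by integrating $\phi(y)\le(x/y)^{2\beta}\phi(x)$ over $0<y\le x$. By~\eqref{eq:kernel}, $x\phi(x)$ is nondecreasing, so it is at least $1/2$ for $x\ge1$.

Fix $t_0\ge0$, and write $\E=\E(t_0)$ and $\kappa=1/(2U+1)$. Call a length $\tau>0$ \emph{admissible} if
\begin{equation}
\norm{\bv(t)-\bv(s)}\le\sigma/6\qquad\text{for all }s,t\ge t_0\text{ with }|t-s|\le\tau.
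\label{eq:admissible}
\end{equation}
Each $\bw_{ij}$ then varies by at most $\sqrt2\,\sigma/6\le\sigma/4$ between such times. We will show that, for small $\E$, twice an admissible length is admissible. In this subsection, the positive constants $c,C$ and the threshold meant by ``$\E$ is small'' depend only on $n,\beta,\sigma,U$. In particular, they do not depend on $\tau$, $t_0$, or the positions. We always take $\E\le1$.

The first lemma says that crossing the level $\sigma$ costs a definite amount of energy.

\begin{lemma}\label{lem:barrier}
Let $\tau$ be admissible and $\E$ small. At any time $t\ge t_0$, a pair with $d_{ij}\ge1$ and $\tau\phi(d_{ij})\ge\kappa/2$ satisfies $\norm{\bw^q_{ij}}\ne\sigma$ for both $q$.
\end{lemma}
\begin{proof}
Suppose $\norm{\bw^q_{ij}(t)}=\sigma$. Put $\ell=d_{ij}(t)$, $c_0=\min\{1/(2U),\sigma/(16U^2)\}$, and $\theta=\min\{\tau,c_0\ell\}$. On $[t,t+\theta]$ we have $\ell/2\le d_{ij}\le2\ell$ and $\norm{\dot\be_{ij}}\le2U/\ell$. Thus $\bw^q_{ij}$ stays within $\sigma/4+4U^2c_0\le\sigma/2$ of its initial value. Its norm lies in $[\sigma/2,3\sigma/2]$, so $nD\ge\phi(2\ell)\sigma^2/8$. Therefore
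\[
\E\ge c\min\{\tau\phi(\ell),c_0\ell\phi(\ell)\}\ge c\min\{\kappa/2,c_0/2\},
\]
which is false for small $\E$.
\end{proof}

The next lemma excludes pairs that revolve around each other at a nearly fixed distance.

\begin{lemma}\label{lem:spin}
Let $\tau$ be admissible and $\E$ small. At any time $t\ge t_0$, a pair with $d_{ij}\ge2$, $\tau\phi(d_{ij})\ge\kappa$, and $\norm{\bw_{ij}}\ge2\sigma$ satisfies $|\dot d_{ij}|>\sigma$.
\end{lemma}
\begin{proof}
Suppose not. By Lemma~\ref{lem:barrier}, at time $t$,
\begin{equation}
|\dot d_{ij}|<\sigma<\norm{\bw^\tg_{ij}}.
\label{eq:spin}
\end{equation}
Put $\ell=d_{ij}(t)$ and $J=[t,t+K\ell^2\phi(\ell)]$, where $K$ is chosen below. As long as $\ell/2\le d_{ij}\le2\ell$, Lemma~\ref{lem:barrier} applies, so \eqref{eq:spin} persists by continuity. During this time $\dot d_{ij}^{\,2}\le4nD/\phi(\ell)$, and within $J$ the Cauchy--Schwarz inequality gives $|d_{ij}-\ell|\le2\ell(nK\E)^{1/2}$. Consequently, if $16nK\E<1$, both \eqref{eq:spin} and $\ell/2\le d_{ij}\le2\ell$ hold on all of $J$.

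Let $\bm\chi(\mathbf u)=\mathbf u/(\ell^2+\norm{\mathbf u}^2)^{1/2}$. This map is odd and bounded by $1$, and its Jacobian is symmetric with
\[
\ell^2(\ell^2+\norm{\mathbf u}^2)^{-3/2}\bI\preceq\nabla\bm\chi(\mathbf u)\preceq\ell^{-1}\bI.
\]
Put $\bx_l=\sum_k\bm\chi(\bp_l-\bp_k)$ and $\mathcal M=\bx\tp\bv=\sum_{k<l}\bm\chi(\br_{kl})\tp\bw_{kl}$. Then $|\mathcal M|\le n^2U$ and
\begin{equation}
\dot{\mathcal M}=\sum_{k<l}\bw_{kl}\tp\nabla\bm\chi(\br_{kl})\bw_{kl}-\frac1n\sum_{k<l}\sum_q\bx_{kl}\tp\ff^q_{kl}.
\label{eq:morawetz}
\end{equation}
All terms of the first sum are nonnegative, and the pair $\{i,j\}$ contributes at least $5^{-3/2}\sigma^2/\ell$ on $J$. For every pair, $\norm{\bx_{kl}}\le2n\min\{1,d_{kl}/\ell\}$. Since $\phi$ is nonincreasing and $x\phi(x)$ is nondecreasing, this gives $\phi(d_{kl})\norm{\bx_{kl}}^2\le4n^2\phi(\ell)$. Integrating \eqref{eq:morawetz} over $J$ and using~\eqref{eq:cs}, we obtain
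\[
cK\ell\phi(\ell)\le C+C(K\E)^{1/2}\ell\phi(\ell),
\]
with $c,C$ independent of $K$. Since $\ell\phi(\ell)\ge1/2$ and $K\E<1$, it follows that $cK\le3C$. Choosing $K=4C/c$ gives a contradiction whenever $\E<1/(16nK)$.
\end{proof}

When the distance of a pair changes steadily, the tangential dissipation controls the rotation of its line of sight.

\begin{lemma}\label{lem:hardy}
Suppose $d_{ij}>0$ and $|\dot d_{ij}|\ge m>0$ on a compact interval $J$. Let $\be^\star_{ij}$ be the value of $\be_{ij}$ at the endpoint where $d_{ij}$ is largest. Then
\[
\int_J\phi(d_{ij})\norm{\be_{ij}-\be^\star_{ij}}^2\le\frac{4}{m^2(1-2\beta)^2}\int_J\phi(d_{ij})\norm{\bw^\tg_{ij}}^2.
\]
\end{lemma}
\begin{proof}
Put $\mathbf u=\be_{ij}-\be^\star_{ij}$, so that $d_{ij}\norm{\dot{\mathbf u}}=\norm{\bw^\tg_{ij}}$. After reflecting $J$ if necessary, $d_{ij}$ is increasing. In the following integration by parts, the boundary term vanishes at the right endpoint and is nonpositive at the left one:
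\[
m\int_J\phi(d_{ij})\norm{\mathbf u}^2
\le\int_J\norm{\mathbf u}^2\frac{d}{dt}\Phi(d_{ij})
\le2\int_J\Phi(d_{ij})\norm{\mathbf u}\norm{\dot{\mathbf u}}
\le\frac2{1-2\beta}\int_J\phi(d_{ij})\norm{\mathbf u}\norm{\bw^\tg_{ij}}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:doubling}
Let $\tau$ be admissible and $\E$ small. Then $\norm{\bv(t)-\bv(t')}\le C\E^{1/4}$ for all $t,t'\ge t_0$ with $|t-t'|\le2\tau$.
\end{lemma}
\begin{proof}
\emph{Step 1: Cutting the window.}
Let $I=[t_1,t_1+2\tau]$ with $t_1\ge t_0$. On $I$, each $\bw_{ij}$ stays within $\sigma/2$ of $\bw_{ij}(t_1)$. Call a pair \emph{slow} if $\norm{\bw_{ij}(t_1)}\le5\sigma/2$, and \emph{fast} otherwise. Both gates of a slow pair are at least $1/2$ on $I$. For a fast pair, the component of $\bw_{ij}$ along $\bw_{ij}(t_1)$ is at least $2\sigma$ on $I$. Hence the times at which $d_{ij}\le2$ lie in a subinterval of length at most $2/\sigma$.

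Cut $I$ at the endpoints of these subintervals. There are at most $n^2$ pieces, so it suffices to bound the oscillation of $\bv$ on each by $C\E^{1/4}$. For pieces of length at most $1+2/\sigma$, this follows from~\eqref{eq:short}. Fix a closed piece $J$ of length $\lambda>1+2/\sigma$. On $J$, every fast pair has $d_{ij}\ge2$.

\emph{Step 2: Classifying the fast pairs.}
Call a fast pair \emph{weak} if $\tau\phi(d_{ij})<\kappa$ somewhere on $J$. Since $1/\phi$ is $1$-Lipschitz, a weak pair has $1/\phi(d_{ij})\ge\tau/\kappa-2U\tau=\tau$ on $J$, and therefore $\int_J\phi(d_{ij})\le2$.

Every other fast pair has $|\dot d_{ij}|>\sigma$ on $J$, by Lemma~\ref{lem:spin}. By Lemma~\ref{lem:barrier}, it is either \emph{free}, meaning $\norm{\bw^\tg_{ij}}>\sigma$ on $J$, or \emph{sliding}, meaning $\norm{\bw^\tg_{ij}}<\sigma$ on $J$.

\emph{Step 3: Choosing a constant comparison vector.}
Sliding pairs have $a^\tg_{ij}\ge1/2$. By Lemma~\ref{lem:hardy}, the function
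\[
\Gamma=D+\sum_{\text{sliding pairs}}\phi(d_{ij})\norm{\be_{ij}-\be^\star_{ij}}^2
\]
satisfies $\int_J\Gamma\le C\E$. Choose $s$ in the middle third of $J$ with $\Gamma(s)\le C\E/\lambda$.

Let $\mathcal G$ be the graph on the agents whose edges are the slow pairs with $d_{ij}(s)\le2U\lambda$. Let $\bxi_i$ be the average of $\bv_k(s)$ over the component of $\mathcal G$ containing $i$, and put $\bm\zeta=\bxi-\bv(s)$. Every edge satisfies $\norm{\bw_{ij}(s)}^2\le2nD(s)/\phi(2U\lambda)$. Summing along paths gives
\begin{equation}
\norm{\bm\zeta}^2\le\frac{C\E}{\lambda\phi(\lambda)}\le C\E.
\label{eq:zeta}
\end{equation}
Also, $\norm{\bxi_{ij}}\le U$ for all pairs.

We claim that every sliding pair, and every slow pair that is not an edge of $\mathcal G$, satisfies
\begin{equation}
\int_J\phi(d_{ij})\le C\lambda\phi(d_{ij}(s)),\qquad \phi(d_{ij}(s))\le C\phi(\lambda).
\label{eq:weight}
\end{equation}
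If $d_{ij}(s)>2U\lambda$, then $d_{ij}\ge d_{ij}(s)/2\ge\lambda$ on $J$, and the claim follows from~\eqref{eq:kernel}. Otherwise the pair is sliding. Its distance is then monotone with speed at least $\sigma$, so $\sigma\lambda/3\le d_{ij}(s)\le2U\lambda$ and $\int_J\phi(d_{ij})\le\Phi(\sigma\lambda)/\sigma$. Again \eqref{eq:kernel} gives the claim.

\emph{Step 4: Estimating the forces.}
We show that every pair and channel satisfy
\begin{equation}
\int_J|\bxi_{ij}\tp\ff^q_{ij}|\le C\E^{1/2}.
\label{eq:work}
\end{equation}
For an edge of $\mathcal G$ we have $\bxi_{ij}=0$. For a weak pair, use \eqref{eq:cs} and $\int_J\phi(d_{ij})\le2$. For both channels of a free pair and the radial channel of a sliding pair, we have $\norm{\bw^q_{ij}}>\sigma$, so \eqref{eq:large} bounds the integral by $nU\E/\sigma$.

Two cases remain. By~\eqref{eq:cs}, it suffices in each to prove $\int_J\phi(d_{ij})\norm{\bP^q_{ij}\bxi_{ij}}^2\le C\E$. For a slow pair that is not an edge, write $\bxi_{ij}=\bw_{ij}(s)+\bm\zeta_{ij}$. The choice of $s$, together with \eqref{eq:zeta} and~\eqref{eq:weight}, gives
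\[
\norm{\bxi_{ij}}^2\le\frac{C\E}{\lambda\phi(d_{ij}(s))},
\]
and the first bound in~\eqref{eq:weight} concludes this case. For the tangential channel of a sliding pair and $t\in J$,
\[
\norm{\bP^\tg_{ij}(t)\bxi_{ij}}\le
\norm{\bm\zeta_{ij}}+\norm{\bw^\tg_{ij}(s)}+2U\norm{\be_{ij}(s)-\be^\star_{ij}}+2U\norm{\be_{ij}(t)-\be^\star_{ij}}.
\]
For the same reasons, the squares of the first three terms are at most $C\E/(\lambda\phi(d_{ij}(s)))$, so \eqref{eq:weight} applies to them. The last term is controlled by $\int_J\Gamma\le C\E$. This proves~\eqref{eq:work}.

Now integrate \eqref{eq:test} from $s$ in either direction. By \eqref{eq:zeta} and~\eqref{eq:work}, we get $\norm{\bv(t)-\bxi}^2\le C\E^{1/2}$ for all $t\in J$, which is the required bound.
\end{proof}

\subsection{Trapping Near a Limit Point for $\beta\ge1/2$}
The bound on $\Phi$ in~\eqref{eq:kernel} fails at $\beta=1/2$, so the remaining exponents need a separate argument. From now on, constants may depend on the solution.

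\begin{lemma}\label{lem:short}
If $\beta\ge1/2$, then $\bv(t)$ converges.
\end{lemma}
\begin{proof}
Let $\bz$ be a limit point of the bounded function $\bv$ as $t\to\infty$. Call a pair \emph{internal} if $\bz_{ij}=0$, and \emph{external} otherwise. Write $\dot\bv=\mathbf F+\mathbf G$, where $\mathbf F$ collects the external pairs and $\mathbf G$ the internal ones. Since $(\bv-\bz)\tp\mathbf G=\bv\tp\mathbf G\le0$,
\[
\norm{\bv(t)-\bz}\le\norm{\bv(t_0)-\bz}+\int_{t_0}^t\norm{\mathbf F}.
\]
Fix a small $\delta>0$, and let $t_0\to\infty$ along a sequence on which $\bv(t_0)\to\bz$. Let $J=[t_0,t_1)$ be the maximal interval on which $\norm{\bv-\bz}<\delta$. It suffices to prove that
\begin{equation}
\int_J\norm{\mathbf F}\to0
\label{eq:external}
\end{equation}
along this sequence. Indeed, it then follows that $t_1=\infty$ eventually and that $\bv\to\bz$.

\emph{The case $\beta>1/2$.}
For small $\delta$ and an external pair, the component of $\bw_{ij}$ along $\bz_{ij}$ is at least some $c>0$ on $J$. Hence $\int_J\phi(d_{ij})\le c^{-1}\int_\R\phi(|x|)\,dx<\infty$. Applying \eqref{eq:cs} with a unit vector along $\ff^q_{ij}$ gives $\int_J\norm{\mathbf F}\le C\E(t_0)^{1/2}$.

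\emph{The case $\beta=1/2$.}
We start from
\[
\frac{d}{dt}\bp\tp\bv=\norm{\bv}^2-\frac1n\sum_{i<j}\sum_q\br_{ij}\tp\ff^q_{ij}.
\]
Here $\phi(d_{ij})d_{ij}^2\le d_{ij}\le C(1+t)$. By~\eqref{eq:cs}, the integral of the sum over $[s,t]$ is at most $C(1+t)\E(s)^{1/2}$ in absolute value. Since $s$ is arbitrary, its integral over $[0,t]$ is $o(t)$. Moreover, $\norm{\bv}$ decreases to $\norm{\bz}$. Thus $\bp\tp\bv/t\to\norm{\bz}^2$, and a further integration gives $\norm{\bp}^2/t^2\to\norm{\bz}^2$. Expanding the square shows that
\begin{equation}
\norm{\bv-\bp/t}\to0.
\label{eq:virial}
\end{equation}
For large $t_0$ we therefore have $\norm{\bp/t-\bz}\le2\delta$ and $\delta t\ge1$ on $J$.

Let $\mathbf S$ be the orthogonal projector onto the vectors $\bx$ with $\bx_{ij}=0$ for all internal pairs. Then $\mathbf S\bz=\bz$ and $\mathbf S\mathbf G=0$. Put
\[
\by=\mathbf S(\bv-\bp/t),\qquad
\bm\omega=(\bI-\mathbf S)(\bv-\bp/t),\qquad
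\mu=\norm{(\bI-\mathbf S)\bp}/t,\qquad
\nu=\norm{(\bI-\mathbf S)\bv},
\]
so that $\norm{\bm\omega}\le\mu+\nu$.

On $J$, an external pair has $\phi(d_{ij})\le C/t$ and $\norm{\bw^\rr_{ij}}\ge c$, with constants uniform for small $\delta$. By~\eqref{eq:large}, $\norm{\ff^\rr_{ij}}\le CD$. Since $\bP^\tg_{ij}\br_{ij}=0$, we also have $\bw^\tg_{ij}=\bP^\tg_{ij}(\by_{ij}+\bm\omega_{ij})$, and hence $-\by_{ij}\tp\bw^\tg_{ij}\le\norm{\by_{ij}}\norm{\bm\omega_{ij}}$. Consequently, for some $C_0\ge1$ independent of $\delta$ and $t_0$,
\begin{equation}
t\norm{\mathbf F}\le C_0(\norm{\by}+\mu+\nu+tD),\qquad
t\,\by\tp\mathbf F\le C_0\norm{\by}(\mu+\nu+tD).
\label{eq:F}
\end{equation}

For $\delta\le\sigma$, an internal pair has both gates at least $1/2$. It also has $d_{ij}\le3\delta t$, so $\phi(d_{ij})\ge1/(4\delta t)$. The sum of $\norm{\bw_{ij}}^2$ over the internal pairs is at least $\nu^2$. Thus $\bv\tp\mathbf G\le-\nu^2/(8n\delta t)$. Using also $\dot\by=\mathbf S\mathbf F-\by/t$, we find that, almost everywhere on $J$,
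\begin{align*}
t\tfrac{d}{dt}\norm{\by}&\le-\norm{\by}+C_0(\mu+\nu+tD),\\
t\dot\mu&\le\nu-\mu,\\
t\dot\nu&\le-\nu/(8n\delta)+C_0(\norm{\by}+\mu+\nu+tD).
\end{align*}
Choose $\delta$ so small that $1/(16nC_0\delta)\ge2C_0+2$. Then $Z=\norm{\by}+(C_0+1)\mu+\nu/(2C_0)$ satisfies
\[
\dot Z\le-\frac{\norm{\by}+\mu+\nu}{2t}+\Big(C_0+\frac12\Big)D.
\]
Integrating and using \eqref{eq:F} gives $\int_J\norm{\mathbf F}\le C(Z(t_0)+\E(t_0))$. By \eqref{eq:virial} and $\bv(t_0)\to\bz$, we have $Z(t_0)\to0$. This proves~\eqref{eq:external}.
\end{proof}

\subsection{Unconditional Cluster Convergence}

\begin{theorem}\label{thm:convergence}
Under Assumption~\ref{ass:gates}, for every $\beta\ge0$ and every solution of~\eqref{eq:model}, the limit $\bv^\infty=\lim_{t\to\infty}\bv(t)$ exists, and $a^\tg_{ij}(t)\to1$ for all pairs. If $\beta\le1/2$, then for all $i,j$,
\begin{equation}
\bv^\infty_i=\bv^\infty_j\qquad\text{or}\qquad\norm{\bv^\infty_i-\bv^\infty_j}\ge\epsilon_\rr.
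\label{eq:separation}
\end{equation}
\end{theorem}
\begin{proof}
For $\beta\ge1/2$, convergence is Lemma~\ref{lem:short}. Let $\beta<1/2$. Take $t_0$ so large that $\E=\E(t_0)$ is small in the sense of Lemma~\ref{lem:doubling} and, with the constant $C$ of that lemma, $\max\{\E^{1/2},C\E^{1/4}\}\le\sigma/6$. By~\eqref{eq:short}, the length $\tau=1$ is admissible. By Lemma~\ref{lem:doubling} and induction, every $\tau=2^k$ is admissible, and
\begin{equation}
\sup_{s,t\ge t_0}\norm{\bv(t)-\bv(s)}\le C\E(t_0)^{1/4}.
\label{eq:holder}
\end{equation}
The right side tends to zero as $t_0\to\infty$, so $\bv$ converges.

If $\bv^\infty_{ij}=0$, both gates of the pair tend to $1$. Otherwise $\br_{ij}/t\to\bv^\infty_{ij}\ne0$, and therefore
\begin{equation}
\be_{ij}\to\be^\infty_{ij}:=\bv^\infty_{ij}/\norm{\bv^\infty_{ij}},\qquad
\bw^\rr_{ij}\to\bv^\infty_{ij},\qquad
\bw^\tg_{ij}\to0.
\label{eq:limits}
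\end{equation}
Thus $a^\tg_{ij}\to1$ again. If $\beta\le1/2$, then $\int_0^\infty\phi(d_{ij})=\infty$, whereas $\int_0^\infty\phi(d_{ij})a^\rr_{ij}\norm{\bw^\rr_{ij}}^2<\infty$. This forces $h_\rr(\norm{\bv^\infty_{ij}})=0$, which is~\eqref{eq:separation}.
\end{proof}

\begin{remark}
The cluster result \cite[Corollary~3]{jond} assumes that all blocks between components vanish after a finite time. For $d\ge2$, Theorem~\ref{thm:convergence} shows that every block is eventually nonzero. Clusters therefore never arise by such a decoupling in these dimensions.
\end{remark}

\subsection{Characterization of Persistent Excitation}

\begin{theorem}\label{thm:pe}
Under Assumption~\ref{ass:gates}, let $\beta\le1/2$. For every solution of~\eqref{eq:model}, the following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:pe} holds for some $\alpha,T>0$.
\item[(b)] $W(t)\to0$.
\item[(c)] $W(t)<\epsilon_\rr\sqrt{1-1/n}$ for at least one $t\ge0$.
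\item[(d)] The pairs with $\limsup_{t\to\infty}a^\rr_{ij}(t)>0$ form a connected graph on the agents.
\end{enumerate}
If $\beta<1/2$, they are also equivalent to
\begin{enumerate}
\item[(e)] $\lambda_{\min}\big(\int_0^t\bH(s)\,ds\big)\to\infty$ as $t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:old}, (a) implies (b). For the converse we use the functional of Ha and Liu~\cite{haliu}, as in~\cite{jond}. Under (b), all gates are at least $1/2$ after some time $t_1$. Since $d_{ij}\le2R$, we then have $\bH\succeq\frac12\phi(2R)\bI$, and so $\dot W\le-\frac12\phi(2R)W$. As $\dot R\le W$, the function $W+\frac12\int_0^R\phi(2x)\,dx$ is nonincreasing after $t_1$. Because $\phi$ is not integrable, $R$ is bounded. Hence $\bH\succeq c\bI$ after $t_1$ for some $c>0$, and \eqref{eq:pe} holds with $T=t_1+1$ and $\alpha=c$.

Clearly (b) implies (c) and (d). Suppose (b) fails. Then the limits $\bv_i^\infty$ split the agents into at least two classes, and at least $n-1$ pairs join different classes. By \eqref{eq:separation} and monotonicity of $W$,
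\[
W(t)^2\ge\frac1n\sum_{i<j}\norm{\bv^\infty_{ij}}^2\ge\frac{n-1}{n}\epsilon_\rr^2\qquad\text{for all }t,
\]
so (c) fails. By \eqref{eq:separation} and~\eqref{eq:limits}, $a^\rr_{ij}\to0$ for every pair joining different classes, so (d) fails.

Finally, (a) implies (e). Let $\beta<1/2$ and suppose (b) fails. Consider a pair with $\bv^\infty_{ij}\ne0$. By~\eqref{eq:limits}, after some time $t_1$ it has $d_{ij}>0$, $\dot d_{ij}\ge m>0$, and $a^\tg_{ij}\ge1/2$. Integrability of $D$ gives $\int_{t_1}^\infty\phi(d_{ij})a^\rr_{ij}<\infty$. Apply Lemma~\ref{lem:hardy} on $[t_1,t_2]$ and let $t_2\to\infty$. Fatou's lemma gives
\[
\int_{t_1}^\infty\phi(d_{ij})\norm{\be_{ij}-\be^\infty_{ij}}^2<\infty.
\]
Since $\norm{\bP^\tg_{ij}\be^\infty_{ij}}\le\norm{\be_{ij}-\be^\infty_{ij}}$, we have
\[
(\bv^\infty_{ij})\tp\mathbf A_{ij}\bv^\infty_{ij}\le
\norm{\bv^\infty_{ij}}^2\phi(d_{ij})\big(a^\rr_{ij}+\norm{\be_{ij}-\be^\infty_{ij}}^2\big).
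\]
Summing over these pairs shows that $\int_0^\infty(\bv^\infty)\tp\bL\bv^\infty<\infty$. As $\mathbf Q\tp\bv^\infty\ne0$, condition (e) fails.
\end{proof}

\begin{remark}
Connectivity of the graph of nonzero blocks does not imply consensus~\cite{jond}. For $\beta\le1/2$, condition (d) shows that a scalar graph nevertheless decides the question, namely that of the radial gates. By (c), whenever PE holds in this range, it can be certified from the velocities at a single time.
\end{remark}

\subsection{Exponential Rate}

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass:gates}, let $\beta\ge0$, and suppose a solution of \eqref{eq:model} satisfies~\eqref{eq:pe}. Then all relative positions converge. Let $\bL_\infty$ be the $n\times n$ scalar Laplacian with weights $\lim_{t\to\infty}\phi(d_{ij}(t))$. For a constant $C$ depending on the solution,
\begin{equation}
W(t)\le Ce^{-\gamma_\infty t}W(0),\qquad
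\gamma_\infty=\frac{\lambda_2(\bL_\infty)}{n}\ge\frac\alpha T.
\label{eq:rate}
\end{equation}
\end{theorem}
\begin{proof}
By~\eqref{eq:old}, the relative velocities decay exponentially, so the relative positions converge exponentially. Moreover, $\norm{\mathbf B_{ij}-\bI}\le\Lambda\norm{\bw_{ij}}$ and $\phi$ is Lipschitz. Hence $\norm{\bH(t)-\bH_\infty}\le Ce^{-\gamma t}$, where $\bH_\infty=\frac1n\mathbf Q\tp(\bL_\infty\otimes\bI_d)\mathbf Q$ has least eigenvalue $\gamma_\infty$. Thus $\dot W\le-(\gamma_\infty-Ce^{-\gamma t})W$, and integration gives the decay bound. Letting $t\to\infty$ in~\eqref{eq:pe} gives $T\bH_\infty\succeq\alpha\bI$.
\end{proof}

\begin{remark}
Since $\alpha\le MT$ and $-\log(1-\eta)\le\eta/(1-\eta)$, the exponent in~\eqref{eq:old} satisfies $\gamma\le\alpha/(T(1+M^2T^2))$. Theorem~\ref{thm:rate} therefore improves it by at least the factor $1+M^2T^2$. Unlike the prefactor in~\eqref{eq:old}, the one in~\eqref{eq:rate} is not explicit.
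\end{remark}

\subsection{Criteria on the Initial Data}

\begin{corollary}\label{cor:data}
Under Assumption~\ref{ass:gates}, let $\beta\le1/2$. A solution with arbitrary initial positions satisfies \eqref{eq:pe} for some $\alpha,T>0$, and hence the conclusions of Theorem~\ref{thm:rate}, if either
\begin{enumerate}
\item[(i)] $W(0)<\epsilon_\rr\sqrt{1-1/n}$, or
\item[(ii)] the initial velocities lie in a closed ball of diameter less than $1/\Lambda$.
\end{enumerate}
\end{corollary}
\begin{proof}
Case (i) is condition (c) of Theorem~\ref{thm:pe}. In case (ii), let $\mathbf b$ be the center of the ball and put $\rho(t)=\max_i\norm{\bv_i(t)-\mathbf b}$. Let $i$ attain the maximum and write $\mathbf u=\bv_i-\mathbf b$. For each $j\ne i$, the inequality $\norm{\mathbf u+\bw_{ij}}\le\norm{\mathbf u}$ gives $\mathbf u\tp\bw_{ij}\le-\norm{\bw_{ij}}^2/2$.

Let $a^q_{ij}$ be the smaller gate of this pair and $\bar a$ the larger one. Then
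\[
\mathbf B_{ij}=\bar a\bI-(\bar a-a^q_{ij})\bP^q_{ij},\qquad
0\le\bar a-a^q_{ij}\le\bar a(1-a^q_{ij})\le\bar a\Lambda\norm{\bw_{ij}}.
\]
Therefore $\mathbf u\tp\mathbf B_{ij}\bw_{ij}\le\bar a\norm{\bw_{ij}}^2(\Lambda\rho-1/2)$. It follows that $\dot\rho\le0$ at almost every time at which $\rho<1/(2\Lambda)$, so $\rho$ is nonincreasing. All pairs then satisfy $\norm{\bv^\infty_{ij}}\le2\rho(0)<1/\Lambda\le\epsilon_\rr$. By~\eqref{eq:separation}, condition (b) of Theorem~\ref{thm:pe} holds.
\end{proof}

\begin{remark}
For $\beta\le1/2$, the criterion of \cite[Corollary~2]{jond} is $W(0)<\epsilon_{\min}/\sqrt2$, and it comes with an explicit excitation level. Condition (i) gives no explicit level, but it multiplies the threshold by $\sqrt{2(1-1/n)}\,\epsilon_\rr/\epsilon_{\min}$, a factor that is unbounded as $\epsilon_\tg\to0$. Both criteria require a root-mean-square disagreement of order $n^{-1/2}$, whereas (ii) does not depend on $n$. Treating $\mathbf B_{ij}$ as a perturbation of a scalar weight, as we do for (ii), is also the basis of the local flocking theorem in~\cite{jondv}.
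\end{remark}

\section{Explicit Examples}

\subsection{Sharpness of the Constants}
Let $\bz_1,\ldots,\bz_n$ be pairwise equal or at distance at least $\epsilon_\rr$. Then $\bp_i=(1+t)\bz_i$, $\bv_i=\bz_i$ solves~\eqref{eq:model}, because each pair has either $\bw_{ij}=0$, or $\bw^\tg_{ij}=0$ and $a^\rr_{ij}=0$. This solution is collision-free when the $\bz_i$ are distinct. Thus every configuration allowed by~\eqref{eq:separation} occurs as a limit.

Next, place $n-1$ agents at rest at distinct points of a line. Let the last agent start beyond them and move away along the line at speed $\epsilon_\rr$. All forces vanish, no collision occurs, and $W\equiv\epsilon_\rr\sqrt{1-1/n}$. Hence the strict inequalities in Theorem~\ref{thm:pe}(c) and Corollary~\ref{cor:data}(i) cannot be relaxed, for any $n$ and $d$. These velocities lie in a ball of diameter $\epsilon_\rr$. For the gates of~\cite{jond} with $\epsilon_\tg\ge\epsilon_\rr$, the diameter bound in Corollary~\ref{cor:data}(ii) is therefore at least $0.918$ times the optimal one.

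For $\beta=0$ we have $(1-\sqrt2\Lambda W(0))\bI\preceq\bH\preceq\bI$. Small data thus satisfy \eqref{eq:pe} with $\alpha/T$ arbitrarily close to $1$, while $W(t)\ge e^{-t}W(0)$. The guaranteed rate $\alpha/T$ in Theorem~\ref{thm:rate} cannot be multiplied by a universal constant greater than $1$.

\subsection{Sharpness of the Exponent $1/2$}
Let $\beta>1/2$, and let two agents recede along a line with relative speed $w(0)\in(0,\epsilon_\rr)$. Then $\dot d_{12}=w>0$ and $\dot w=-\phi(d_{12})h_\rr(w)w$, so
\[
w(0)\ge w(t)\ge w(0)-\int_{d_{12}(0)}^\infty\phi.
\]
If $d_{12}(0)$ is large, the limit of $w$ lies in $(0,\epsilon_\rr)$. Then \eqref{eq:separation} fails, and conditions (c) and (d) hold without consensus.

\subsection{A Nonconvergent Matrix-Weighted Network}\label{sec:rotating}
The familiar device of a slowly rotating projector shows that symmetry and dissipation alone do not give our results. Let $n=d=2$, and put
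\[
\theta=\log(t+2),\qquad
\bw=e^{2/(t+2)}(\cos\theta,\sin\theta)\tp,\qquad
\mathbf A=\frac{\dot\bw\dot\bw\tp}{-\bw\tp\dot\bw}.
\]
Then $\mathbf A\succeq0$, $\norm{\mathbf A}=\frac12+2\dot\theta^2\le1$, and $\dot\bw=-\mathbf A\bw$. Thus $\bw$ is the relative velocity of two agents coupled by the prescribed weight $\mathbf A(t)$, and it does not converge. Moreover, $\mathbf A-\frac12\mathbf g\mathbf g\tp\to0$ with $\mathbf g=(-\sin\theta,\cos\theta)\tp$. Hence $\int_0^\infty\mathbf u\tp\mathbf A\mathbf u=\infty$ for every unit vector $\mathbf u$, and (e) holds by monotonicity and compactness of the unit circle. Both velocity convergence and the implication from (e) to (b) therefore fail for general matrix weights.

\section{Conclusion}
The velocities of every global solution of the directional bounded-confidence CS model converge. For $\beta\le1/2$, a solution either flocks exponentially, in which case PE holds, or splits into velocity clusters at least $\epsilon_\rr$ apart. The optimal disagreement threshold that excludes splitting depends only on $n$ and $\epsilon_\rr$.

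Two questions remain open here. We have not proved that divergence of the total excitation implies consensus at the endpoint $\beta=1/2$. We also give no rate of convergence, and no bound on the spatial size of each cluster, when several clusters form.

\end{document}
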